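\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Id}{\mathrm{Id}}

\title{Delegated portfolio management with hidden prices:\\ when certain default removes the cost of moral hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a risk-neutral investor who delegates a portfolio to a manager with exponential utility and unlimited liability. She observes only the value of the fund and the time at which the market defaults. Market coefficients are constant, controls are bounded, and the default intensity is a baseline rate times a function of the hidden asset returns. When default may fall after maturity, we prove that moral hazard has a positive cost as soon as the manager would rather shirk, or hold an interior portfolio of the same volatility. When default is certain to occur before maturity, this cost can vanish. Explicit contracts approach the first best if the intensity stays away from its infimum when the first-best portfolio crashes, and if that portfolio has a higher mean return than each equally volatile portfolio in a set determined by the intensity. The dependence of default on prices may be arbitrarily weak. For several families of costs and intensities we obtain necessary and sufficient conditions. For instance, with costly effort, a cost that depends on the portfolio only through its volatility, and a first-to-default intensity decreasing in each price, the first best can be approached exactly when default is certain and the first-best portfolio has no short position.
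\end{abstract}
\textbf{Keywords:} Principal-Agent problem, random horizon, volatility control, first best, mean-variance efficiency.

\section{Introduction}

An investor who hands her capital to a fund manager often sees the value of the fund and little else. After a loss, she cannot tell whether the market fell, the manager shirked, or he held a portfolio other than the agreed one. The usual remedy is performance pay, which places risk on the manager and must be compensated. The resulting loss, compared with the first best in which she dictates his actions, is the agency cost. We ask how this cost changes when the investment is ended by a default of the market.

In a static Gaussian model the agency cost can be zero: Mirrlees \cite{Mi} approached the first best with rare and severe punishments. Holmstr\"om and Milgrom \cite{HM} showed that this fails in continuous time, because the agent watches the output and changes course before he is punished. Their model has a positive agency cost and a linear optimal contract. For portfolio delegation, \cite{OY,CCZ} solve problems in which the market can be used as a benchmark. Cvitani\'c, Possama\"i and Touzi \cite{CPT17,CPT18} treat hidden volatility choices, and \cite{CPT17} reports that the first best is generically lost with two non-contractible sources of risk. The recent work \cite{CH,CHPT} shows that the principal can enforce the quadratic variation of the output. The composition of the portfolio remains hidden.

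Gennaro and Mastrolia \cite{GM} added a random default to this problem. Following \cite{JMPR}, they distinguish an \emph{unbounded} default, which may fall after the maturity $T$, from a \emph{bounded} one, whose cumulative intensity explodes at $T$. One of their aims is to understand how the two differ. They find the same form of best response in both cases, and HJB equations of the same form with different terminal conditions. They allow the intensity to depend on prices, and they also consider non-contractible prices. Their contracts, however, contain the intensity, so the investor cannot compute them when both features are present. The theory in \cite{GM2} does not cover this combination either, since it requires the conditional law of the default time to be the same under all controls.

Our contribution concerns this combination. The default time is then a signal about the hidden prices, and the two cases separate.
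\begin{itemize}
\item \textbf{Unbounded case.} The agency cost is positive whenever the manager would rather shirk, or hold an interior portfolio of the same volatility (Theorem \ref{thm:costly}). This holds over all measurable contracts.
\item \textbf{Bounded case.} The agency cost is zero under a condition on the first-best portfolio, Assumption (MV) below (Theorem \ref{thm:free}). The intensity must stay away from its infimum when this portfolio crashes, and the portfolio must have a higher mean return than a set of equally volatile rivals. The condition involves only the level sets of the intensity, and not the strength of its dependence on prices.
\end{itemize}
Thus one observed date can replace the whole price path of any number of assets. Section \ref{sec:app} gives three families of models in which the two theorems match, two of which include the tracking cost of \cite{GM}. All results assume constant coefficients, bounded controls, a proportional intensity, a risk-neutral investor and no limited liability. We do not claim that (MV) is necessary in general.

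The mechanism is as follows. A manager who shirks makes the market look worse than it is, so it survives longer than his results suggest. He cannot escape by returning to work, since the gap between the true and the apparent market remains, and an exploding intensity gives this gap infinite weight. The difficulty is that he may trade his way out of the gap, using assets that the investor does not see. Proposition \ref{prop:rigid} shows that this is impossible under (MV). With the volatility fixed, any such cover-up must rely on a constant rival portfolio, and holding a rival leaves a trace in the tails of the returns.

The rare punishments are those of \cite{Mi}. The closest uses of time as a signal that we know are \cite{HJ,HIO,MRW}, where the agent acts once and information accumulates afterwards. The first best is approached with infinitely many periods in \cite{HJ} and with many loans in \cite{MRW}. Here the horizon is finite, there is one default, and the manager revises his choices continuously. Our proofs also borrow the face-lifting argument of constrained hedging \cite{BCS}, mixtures of exponential martingales \cite{Ro}, and the compactness of relaxed controls \cite{ENJ}.

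Section \ref{sec:model} sets out the model. Section \ref{sec:main} studies the manager's problem and then the investor's value in the two cases. Section \ref{sec:app} contains the applications.

\section{The model and the contracting problem}\label{sec:model}

\subsection{Assets and fund dynamics}

There are $m$ risky assets and the interest rate is zero. Their cumulative returns, defined by $dR^i_t=dS^i_t/S^i_t$, are
\[
R_t=bt+\sigma W_t,\qquad t\in[0,T],
\]
where $W$ is an $m$-dimensional Brownian motion, $b\in\R^m$ and $\sigma$ is invertible. The manager invests amounts $\pi_t$ in a compact convex set $C\subset\R^m$ and exerts an effort $a_t\in[a_-,a_+]$. The gain of the fund and his cumulative cost are
\[
X_t=\int_0^t\pi_s\cdot dR_s+\int_0^ta_s\,ds,\qquad K_t=\int_0^tc(\pi_s,a_s)\,ds,
\]
where $c$ is continuous. We write $\vol(\pi)=|\sigma^\top\pi|$.

The tracking model of \cite{GM} has $a_-=a_+=0$ and $c=\frac\varepsilon2|\pi-\alpha|^2$. The one-dimensional effort model of \cite{HM} has $m=1$ and $C$ reduced to a point.

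\subsection{Default time}

The default intensity is $\lambda_0(t)\ell(R_t)$, which is a function of $(t,S_t)$. The baseline $\lambda_0$ is positive and locally integrable on $[0,T)$. The function $\ell$ is Lipschitz, with $0<\ell_-\le\ell\le\ell_+<\infty$. Let $\Theta$ be an independent standard exponential variable, and set
\[
\Lambda^0_t=\int_0^t\lambda_0(s)\,ds,\qquad \Lambda_t=\int_0^t\lambda_0(s)\ell(R_s)\,ds,\qquad \tau=T\wedge\inf\{t:\Lambda_t\ge\Theta\}.
\]
So $\tau$ is the default time capped at maturity. The manager has no influence on it.

\medskip
\noindent\textit{Hypothesis A (unbounded default).} $\Lambda^0_T<\infty$, so that $\p(\tau=T)>0$.

\smallskip
\noindent\textit{Hypothesis B (bounded default).} $\Lambda^0_T=\infty$, so that $\tau<T$ and $\Lambda_\tau=\Theta$.

\subsection{Strategies and contracts}

\begin{definition}[Strategy]
A strategy $\nu$ consists of a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\p)$, an $(\mathcal F_t)$-Brownian motion $W$, a standard exponential variable $\Theta$ independent of $\mathcal F_T$, and a progressive process $(\pi,a)$ with values in $C\times[a_-,a_+]$.
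\end{definition}

The manager therefore sees the prices and may randomize. Under every strategy,
\begin{equation}\label{eq:surv}
\p(\tau>t\mid\mathcal F_T)=e^{-\Lambda_t}\ge e^{-\ell_+\Lambda^0_t}>0,\qquad t<T.
\end{equation}

\begin{definition}[Contract]
A contract is a real-valued Borel function $\xi=\xi(\tau,X_{\cdot\wedge\tau})$.
\end{definition}

\subsection{The bi-level problem and the first best}

For a risk aversion $\eta>0$, the objectives of the manager and of the investor are
\[
J^A(\xi,\nu)=\E\big[-e^{-\eta(\xi-K_\tau)}\big],\qquad J^P(\xi,\nu)=\E[X_\tau-\xi].
\]
Let $V^A(\xi)=\sup_\nu J^A(\xi,\nu)$, and let $U_0=-e^{-\eta y_0}$ be the reservation utility. We call $\nu$ \emph{acceptable} if $J^A(\xi,\nu)\ge U_0$. In that case $J^P$ is well defined in $[-\infty,\infty)$.

We assume throughout that the surplus rate $\kappa(\pi,a)=\pi\cdot b+a-c(\pi,a)$ has a unique maximizer $(\pi^*,a^*)$, and that $\pi^*\ne0$. Put $\kappa^*=\kappa(\pi^*,a^*)$ and $V^{FB}=\kappa^*\E[\tau]-y_0$. For an acceptable strategy, with $w=\xi-K_\tau-y_0$,
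\begin{equation}\label{eq:loss}
V^{FB}-J^P(\xi,\nu)=\E\int_0^\tau\big(\kappa^*-\kappa(\pi_t,a_t)\big)dt+\E[w].
\end{equation}
Both terms are nonnegative, the second by Jensen's inequality. They vanish for the action $(\pi^*,a^*)$ and the fee $y_0+c(\pi^*,a^*)\tau$. Hence $V^{FB}$ is the first-best value.

The usual second-best value is
\[
V=\sup\{J^P(\xi,\nu):\ \nu\text{ acceptable},\ J^A(\xi,\nu)=V^A(\xi)\}.
\]
Since best responses need not exist, we also use an optimistic value and a guaranteed value:
\begin{align*}
V^+&=\lim_{n\to\infty}\sup\{J^P(\xi,\nu):\ \nu\text{ acceptable},\ J^A(\xi,\nu)\ge V^A(\xi)-1/n\},\\
V^-&=\sup_{\xi\text{ bounded},\ V^A(\xi)>U_0}\ \ \inf_{\nu\text{ acceptable}}J^P(\xi,\nu).
\end{align*}
Then $\max(V,V^-)\le V^+\le V^{FB}$.

\begin{definition}
Moral hazard is \emph{free} if $V^-=V^{FB}$, and \emph{costly} if $V^+<V^{FB}$.
\end{definition}

In the first case, a bounded contract gives the investor nearly the first best under every strategy that the manager weakly prefers to his outside option. In the second, no contract does so, even if he accepts small losses to please her.

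\section{Contracts and the cost of moral hazard}\label{sec:main}

For $\rho>\inf\ell$, define the \emph{safe set} of level $\rho$ and the worst return of a portfolio on it:
\[
E_\rho=\{r\in\R^m:\ell(r)<\rho\},\qquad h_\rho(\pi)=\inf_{r\in E_\rho}\pi\cdot r.
\]
Let $\mathcal L=\{\rho>\inf\ell:\ h_\rho(\pi^*)>-\infty\}$.

\begin{definition}[Rival]
A rival is a portfolio $\pi\in C\setminus\{\pi^*\}$ such that $\vol(\pi)=\vol(\pi^*)$ and, for some finite $k$, we have $h_\rho(\pi)\ge h_\rho(\pi^*)-k$ for all $\rho\in\mathcal L$.
\end{definition}

\noindent\textbf{Assumption (MV).} The set $\mathcal L$ is not empty, and every rival satisfies $\pi\cdot b<\pi^*\cdot b$.

\medskip
The first part says that $\liminf\ell(r)>\inf\ell$ as $\pi^*\cdot r\to-\infty$. The second part is mean-variance efficiency of $\pi^*$ among its rivals.

Replace $R$ by $\sigma^{-1}R$ and $\pi$ by $\sigma^\top\pi$, and measure money in units of $\vol(\pi^*)$. This preserves all our hypotheses. In the constructions and proofs of this section we therefore take
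\[
\sigma=\Id,\qquad|\pi^*|=1.
\]

\subsection{A penalty based on survival: the manager's problem}

Assume Hypothesis B. Fix a rational $t_0\in[0,T)$. The investor recommends the portfolio $\pi^*$ and the effort
\[
\bar a_t=a^*\ind_{t<t_0}+a_+\ind_{t\ge t_0}.
\]
She computes $Y_t=X_t-\int_0^t\bar a_s\,ds$, which equals $\pi^*\cdot R_t$ if the manager obeys. The penalty uses the following objects.
\begin{itemize}
\item The function $\ell_*(y)=\inf\{\ell(r):\pi^*\cdot r\le y\}$, which is Lipschitz, and $f(z)=e^z/(2+z)^2$, which increases on $[0,\infty)$.
\item A list $(t_j,t_j')_{j\ge1}$ of all rational pairs $0\le t<t'<T$. We set $\Delta_j=t_j'-t_j$ and $\zeta_j=Y_{t_j'}-Y_{t_j}-\Delta_j\,\pi^*\cdot b$, and we denote the standard Cauchy law by $\mu$.
\item The upper limit $[X]_t$ of the sums of squared increments of $X$ along the dyadic partitions of $[0,t]$. Since the controls are bounded, $[X]_t=\int_0^t|\pi_s|^2ds$ almost surely under every strategy.
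\end{itemize}
Set $\psi=\psi_1+\psi_2+\psi_3$, with $\psi=0$ on the null event $\{\tau=T\}$, where
\begin{align*}
\psi_1&=f\Big(\int_0^\tau\lambda_0(t)\ell_*(Y_t)\,dt\Big),\\
\psi_2&=\sum_{j\ge1}2^{-j}\ind_{\tau>t_j'}\int_\R e^{u\zeta_j-u^2\Delta_j/2}\mu(du),\\
\psi_3&=e^{\ell_+\Lambda^0_\tau}\,\ind\{[X]_t\ne t\text{ for some rational }t<\tau\}.
\end{align*}
For $\delta>0$ and $n\ge1$, define the bounded contract
\begin{equation}\label{eq:contract}
\xi_{\delta,n}=y_0+\frac{2\delta}\eta+\int_0^\tau c(\pi^*,\bar a_t)\,dt-\frac1\eta\log\big(1+\delta(\psi\wedge n)\big).
\end{equation}
If the manager obeys, then $\ell_*(Y)\le\ell(R)$, so $\E\psi_1\le\E f(\Theta)=1/2$. Also $\E\psi_2\le1$ and $\psi_3=0$. Obedience therefore gives him
\begin{equation}\label{eq:obey}
J^A\ge U_0\,e^{-2\delta}(1+3\delta/2)>U_0.
\end{equation}

\paragraph{Economic interpretation.} The contract is a flat fee minus a clawback. The term $\psi_1$ is large when the market has survived too long for the results of the fund. The term $\psi_2$ penalizes extreme returns. The term $\psi_3$ enforces the volatility, as the forcing contracts of \cite{CHPT} do.

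\medskip
Rapid switching between portfolios can produce, in the limit, noise orthogonal to the market. We therefore work in a slightly larger class.

\begin{definition}[Relaxed strategy]
A relaxed strategy is a strategy together with a scalar $(\mathcal F_t)$-Brownian motion $B$ such that $d\langle W,B\rangle_t=\pi_t\,dt$. Its gain is $X_t=B_t+\int_0^t(\pi_s\cdot b+a_s)\,ds$.
\end{definition}

The Kunita--Watanabe inequality gives $|\pi|\le1$. A strategy with $|\pi|=1$ is a relaxed strategy with $B=\int\pi\cdot dW$, and it has the same gain.

\begin{proposition}[No cover-up]\label{prop:rigid}
Assume Hypothesis B and (MV). If a relaxed strategy satisfies $\E[\psi_1+\psi_2]<\infty$, then almost surely
\[
Y_t\ge\pi^*\cdot R_t\qquad\text{for all }t\in[0,T].
\]
If moreover $t_0=0$, then $(\pi,a)=(\pi^*,a_+)$, $dt\otimes\p$-almost everywhere.
\end{proposition}

\begin{proof}
Let $d\Q/d\p=\exp(-b\cdot W_T-|b|^2T/2)$. Under $\Q$, both $R$ and $M=B+\int\pi\cdot b\,dt$ are Brownian motions, and $d\langle R,M\rangle=\pi\,dt$. We have $Y=M+\int(a-\bar a)\,dt$. On $[t_0,T]$ the process $Y-M$ is nonincreasing, so $Y$ is a $\Q$-supermartingale there. Write $h_\rho=h_\rho(\pi^*)$.

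\medskip
\textit{Step 1. A terminal constraint.} By \eqref{eq:surv}, for every $t<T$,
\[
\E[\psi_1\mid\mathcal F_T]\ge f\Big(\int_0^t\lambda_0(s)\ell_*(Y_s)\,ds\Big)e^{-\Lambda_t}.
\]
As $t\uparrow T$, the integral is equivalent to $\ell_*(Y_T)\Lambda^0_t$ and $\Lambda_t$ is equivalent to $\ell(R_T)\Lambda_t^0$. The right side thus diverges on $\{\ell_*(Y_T)>\ell(R_T)\}$, so this event is null. If $\ell_*(Y_T)<\rho$, then some $r\in E_\rho$ satisfies $\pi^*\cdot r\le Y_T$. Hence, almost surely and for all $\rho$,
\begin{equation}\label{eq:term}
R_T\in E_\rho\ \Longrightarrow\ Y_T\ge h_\rho.
\end{equation}

\textit{Step 2. Face-lifting.} Fix $\rho\in\mathcal L$ and $r\in E_\rho$. We claim that $Y_T\ge h_\rho-|r-R_T|$ almost surely. Suppose not. Choose $\beta>0$ so small that the ball of center $r$ and radius $\beta$ lies in $E_\rho$, and that
\[
G=\{Y_t+|r-R_t|<h_\rho-\beta,\ |R_t|<1/\beta\}
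\]
has positive probability for all $t$ close to $T$. Fix such a $t\ge t_0$ with $(m+1)(T-t)<\beta^2$.

Pass from $\Q$ to the equivalent measure under which $R$ has the bounded drift $u=\ind_G(r-R_t)/(T-t)$ on $[t,T]$. Then $M$ has drift $\pi\cdot u\le|u|$. The increment of the martingale part of $(R,M)$ over $[t,T]$ has conditional second moment $(m+1)(T-t)$. Its norm is therefore less than $\beta$ on a part of $G$ of positive probability. There $R_T\in E_\rho$ and $Y_T\le Y_t+|r-R_t|+\beta<h_\rho$, which contradicts \eqref{eq:term}.

Now put
\[
\Phi(x)=\sup\{h_\rho-|r-x|:\ \rho\in\mathcal L,\ r\in E_\rho\}.
\]
This function is finite, since $\mathcal L\neq\emptyset$ and $\Phi(x)\le\pi^*\cdot x$. It is $1$-Lipschitz, and a countable subfamily gives the same supremum. So $Y_T\ge\Phi(R_T)$, and the supermartingale property gives
\begin{equation}\label{eq:lift}
Y_t\ge\Phi(R_t)-\sqrt{m(T-t)},\qquad t\in[t_0,T].
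\end{equation}

\textit{Step 3. A shortfall produces a rival.} Fix rationals $t_0\le t<t'<T$. Let $\Delta=t'-t$, let $\zeta$ be the corresponding variable $\zeta_j$, and put $q=2\sqrt{m(T-t)}$. We show that
\begin{equation}\label{eq:near}
Y_t\ge\pi^*\cdot R_t-4q.
\end{equation}
Otherwise $G=\{Y_t<\pi^*\cdot R_t-4q,\ |R_t|+|Y_t|\le k\}$ has positive probability for some $k$.

We examine paths on which the fund falls steeply. For $N>0$, let
\[
\frac{d\Q^N}{d\Q}=e^{-N(M_{t'}-M_t)-N^2\Delta/2},\qquad p=\frac1\Delta\int_t^{t'}\pi_s\,ds.
\]
Then $p\in C$ and $|p|\le1$. By Girsanov's theorem, the vector
\[
\Upsilon=\big(R_{t'}-R_t+N\Delta p,\ M_{t'}-M_t+N\Delta\big)
\]
satisfies $\E^{\Q^N}[|\Upsilon|^2\mid\mathcal F_t]=(m+1)\Delta\le q^2/2$. Thus $G_N=G\cap\{|\Upsilon|\le q\}$ has $\Q^N(G_N)\ge\Q(G)/2$.

Let $\varphi(N)=\E[e^{-N\zeta-N^2\Delta/2}]$. We have $\zeta\le M_{t'}-M_t-\Delta\,\pi^*\cdot b$, and the density of $\p$ with respect to $\Q$ on $\mathcal F_{t'}$ is $\exp(b\cdot R_{t'}-|b|^2t'/2)$. It follows that
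\[
\varphi(N)\ge e^{-|b|(k+q)-|b|^2T/2}\ \E^{\Q^N}\big[\ind_{G_N}e^{N\Delta\,b\cdot(\pi^*-p)}\big].
\]
Since $\E\psi_2<\infty$, \eqref{eq:surv} gives $\int_0^\infty\varphi(N)(1+N^2)^{-1}dN<\infty$. So $\varphi(N)\le N^2$ along a sequence $N\to\infty$. For each $N$ in this sequence, we can pick a point of $G_N$ at which \eqref{eq:lift} holds at time $t'$ and the values $(x_N,y_N,p_N)$ of $(R_t,Y_t,p)$ satisfy
\begin{equation}\label{eq:mean}
b\cdot(\pi^*-p_N)\le\frac{2\log N+O(1)}{N\Delta}.
\end{equation}
At this point,
\[
y_N-N\Delta+q\ \ge\ Y_{t'}\ \ge\ \Phi(x_N-N\Delta p_N)-3q/2.
\]
Consequently, for all $\rho\in\mathcal L$ and $r\in E_\rho$,
\begin{equation}\label{eq:steep}
y_N+3q\ge h_\rho+N\Delta-|r-x_N+N\Delta p_N|.
\end{equation}

Along a subsequence, $(x_N,y_N,p_N)$ converges to some $(x,y,\hat p)$ with $\hat p\in C$ and $|\hat p|\le1$. Dividing \eqref{eq:steep} by $N\Delta$ for one fixed $(\rho,r)$ shows that $|\hat p|=1$. By \eqref{eq:mean}, $b\cdot\hat p\ge b\cdot\pi^*$. For $|p|\le1$ and $L>0$ we have $|z+Lp|\le L+p\cdot z+|z|^2/(2L)$, so \eqref{eq:steep} yields $y+3q+\hat p\cdot(r-x)\ge h_\rho$. Taking the infimum over $r\in E_\rho$, we obtain
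\[
h_\rho(\hat p)\ge h_\rho(\pi^*)-(y+3q-\hat p\cdot x),\qquad\rho\in\mathcal L.
\]
If $\hat p\ne\pi^*$, then $\hat p$ is a rival that violates (MV). Hence $\hat p=\pi^*$, and the last display reads $y\ge\pi^*\cdot x-3q$. But the definition of $G$ gives $y\le\pi^*\cdot x-4q$. This contradiction proves \eqref{eq:near}.

Letting $t\uparrow T$ gives $Y_T\ge\pi^*\cdot R_T$. The supermartingale property extends this inequality to $[t_0,T]$.

\medskip
\textit{Step 4. Earlier times.} Let $t<t_0$ be rational, let $\beta>0$, and put $G=\{Y_t<\pi^*\cdot R_t-\beta\}$. Since $Y_{t_0}\ge\pi^*\cdot R_{t_0}$, the variable $\zeta$ of the pair $(t,t_0)$ satisfies $\zeta\ge\pi^*\cdot(W_{t_0}-W_t)+\beta$ on $G$. Hence
\[
\E\big[e^{u\zeta-u^2(t_0-t)/2}\big]\ge\p(G)e^{u\beta},\qquad u>0.
\]
The left side is $\mu$-integrable by \eqref{eq:surv}, so $\p(G)=0$. Continuity of the paths gives the first assertion.

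If $t_0=0$, then $Y-\pi^*\cdot R$ is a nonnegative $\Q$-supermartingale starting at zero, so it vanishes. Therefore $a=a_+$ and $M=\pi^*\cdot R$, and taking brackets with $R$ gives $\pi=\pi^*$.
\end{proof}

\begin{remark}\label{rem:pref}
The proof uses neither the preferences nor the optimality of $(\pi^*,a^*)$. It applies to any nonzero constant portfolio for which (MV) holds.
\end{remark}

\subsection{The investor's value}

\subsubsection{Bounded default time}

\begin{theorem}[First best under certain default]\label{thm:free}
Assume Hypothesis B and (MV). Then moral hazard is free, and the contracts \eqref{eq:contract} approach $V^{FB}$.

If $a^*=a_+$, in particular if there is no choice of effort, then also $V=V^{FB}$. In that case $V^{FB}$ is approached by contracts under which only the action $(\pi^*,a^*)$ gives the manager a finite utility.
\end{theorem}

\begin{proof}
Since $\ell_+\Lambda^0_\tau\ge\Theta$, every strategy satisfies, for rational $t<T$,
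\begin{equation}\label{eq:vol}
\E[\psi_3\wedge n]\ge\p\Big(\int_0^t|\pi_s|^2ds\ne t\Big)\ \E\big[(e^\Theta\wedge n)\ind_{\Theta>\ell_+\Lambda^0_t}\big].
\end{equation}
The last factor tends to infinity with $n$.

\medskip
\textit{Step 1. Bounded contracts.} Fix $\delta$ and $t_0$. By \eqref{eq:obey}, $V^A(\xi_{\delta,n})>U_0$. Let $\nu_n$ be any strategy that is acceptable for $\xi_{\delta,n}$. Since $c$ is bounded, $\E^{\nu_n}[\psi\wedge n]$ is bounded in $n$.

The controls are bounded, so the laws under $\nu_n$ of
\[
(W,B,\Gamma,\Sigma,\mathcal A,\Theta)=\Big(W,\ \int\pi\cdot dW,\ \int\pi\,dt,\ \int|\pi|^2dt,\ \int a\,dt,\ \Theta\Big)
\]
are tight, and all their moments are bounded. Take any subsequential limit, with the filtration generated by its first five components. The processes $W$, $B$, $WW^\top-t\,\Id$, $WB-\Gamma$ and $B^2-\Sigma$ remain martingales, and $\Theta$ remains independent of this filtration. By convexity, $\Gamma$ and $\mathcal A$ have derivatives in $C$ and $[a_-,a_+]$. By \eqref{eq:vol}, $\Sigma_t=t$. L\'evy's theorem then shows that the limit is a relaxed strategy.

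The time $\tau$ is a continuous function of $(W,\Theta)$, because $\Lambda$ increases strictly to infinity. Hence $\psi_1+\psi_2$ is lower semicontinuous, and it has finite expectation in the limit. Proposition \ref{prop:rigid} gives $X_\tau\ge\pi^*\cdot R_\tau+\int_0^\tau\bar a_t\,dt$ there. Now $X_\tau$ is a continuous functional, bounded in $L^2$ along the sequence, and the clawback in \eqref{eq:contract} is nonnegative. Therefore
\[
\liminf_{n\to\infty}J^P(\xi_{\delta,n},\nu_n)\ge\E\int_0^\tau\kappa(\pi^*,\bar a_t)\,dt-y_0-\frac{2\delta}\eta.
\]
The strategies $\nu_n$ were arbitrary, so the right side is a lower bound for $V^-$. It tends to $V^{FB}$ as $\delta\downarrow0$ and $t_0\uparrow T$.

\medskip
\textit{Step 2. Exact implementation.} Let $a^*=a_+$. Take $t_0=0$ and $n=\infty$ in \eqref{eq:contract}. To keep the payment finite, replace $\psi_2$ by zero where its series diverges. This has no effect under a strategy with $|\pi|=1$. Indeed, the series without the indicators converges almost surely under obedience, and the two laws of $Y$ are equivalent by Girsanov's theorem.

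A strategy with finite utility has $\E\psi<\infty$. It has $|\pi|=1$ by \eqref{eq:vol}, so it is obedient by Proposition \ref{prop:rigid}. Obedience is acceptable by \eqref{eq:obey}, and it gives the investor at least $V^{FB}-2\delta/\eta$.
\end{proof}

\subsubsection{Unbounded default time and other obstructions}

A positive agency cost requires a conflict of interest that the quadratic variation cannot settle. We consider two such conflicts.
\begin{itemize}
\item[(C1)] Some $a^\circ\in[a_-,a_+]$ satisfies $c(\pi^*,a^\circ)<c(\pi^*,a^*)$. Then $a^\circ<a^*$, by optimality of $(\pi^*,a^*)$.
\item[(C2)] Some $\pi^\circ$ in the interior of $C$ satisfies $\vol(\pi^\circ)=\vol(\pi^*)$ and $c(\pi^\circ,a^*)<c(\pi^*,a^*)$.
\end{itemize}

\begin{theorem}[Positive agency cost]\label{thm:costly}
Moral hazard is costly in each of the following cases, where $g$ denotes a nonincreasing function.
\begin{enumerate}
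\item[(i)] (C1) or (C2) holds, and either Hypothesis A holds or $\ell$ is constant.
\item[(ii)] (C1) holds, and $\ell$ is nonincreasing along some direction $u$ with $\pi^*\cdot u<0$.
\item[(iii)] (C2) holds, and $\ell(r)=g(v\cdot r)$ for a vector $v$ that is not a multiple of $\pi^*$.
\item[(iv)] (C2) holds, $\ell(r)=g(\min_ir_i)$, $\sigma$ is a positive multiple of the identity, $C$ is symmetric in the first two coordinates, $\pi_1^*>\pi_2^*\ge0$ and $b_1\le b_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $V^+=V^{FB}$. Choose contracts $\xi_n$ and acceptable strategies $\nu_n$ with $J^A(\xi_n,\nu_n)\ge V^A(\xi_n)-1/n$ and $J^P(\xi_n,\nu_n)\to V^{FB}$. We construct deviations whose gain does not tend to zero. The index $n$ is omitted from the processes.

\medskip
\textit{Step 1. The manager bears almost no risk.} Both terms in \eqref{eq:loss} tend to zero. Since $\E e^{-\eta w}\le1$, the nonnegative variable $e^{-\eta w}-1+\eta w$ has expectation tending to zero. So $w\to0$ in probability, and
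\begin{equation}\label{eq:flat}
\E|e^{-\eta w}-1|\le2\,\E(1-e^{-\eta w})^+\longrightarrow0.
\end{equation}
In particular, $J^A(\xi_n,\nu_n)\to U_0$.

Fix a small neighborhood $\mathcal N$ of $(\pi^*,a^*)$, and call a time $t$ \emph{good} if $(\pi_t,a_t)\in\mathcal N$. By \eqref{eq:surv}, \eqref{eq:loss} and the uniqueness of the maximizer, the expected Lebesgue measure of the other times in $[0,3T/4]$ tends to zero.

\medskip
\textit{Step 2. Disguised deviations.} A \emph{disguise} of $\nu_n$ is a progressive process $(\pi',a',O,\gamma)$, where $(\pi',a')\in C\times[a_-,a_+]$, $O$ is an orthogonal matrix and $\gamma$ is a bounded vector, such that
\[
O\pi=\pi',\qquad\pi\cdot\gamma=(\pi'-\pi)\cdot b+a'-a.
\]
Put $W'=\int O\,(dW-\gamma\,dt)$ and $R'_t=bt+W'_t$. Let $\p'$ have density $\exp(\int_0^T\gamma\cdot dW-\frac12\int_0^T|\gamma|^2dt)$. Then $(\p',W',\Theta,\pi',a')$ is a strategy $\nu'$, and
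\[
\pi'\cdot dR'+a'dt=\pi\cdot dR+a\,dt.
\]
Its gain is thus the same process $X$. The true market is now $R'$, while $R$ is the market that the manager pretends to face. Let $\Lambda'$ and $\tau'$ correspond to $R'$. Define the gap and the cost saved by
\[
Z=R-R',\qquad D=\int\big(c(\pi,a)-c(\pi',a')\big)dt.
\]

Suppose that, for a constant $k$ independent of $n$,
\begin{equation}\label{eq:dom}
\int_0^T\gamma\cdot dW\le k,\qquad\Lambda_t\le\Lambda_t'+k\quad(t<T).
\end{equation}
Given $\mathcal F_T$, the time $\tau$ has density $\lambda_0(t)\ell(R_t)e^{-\Lambda_t}$ on $[0,T)$ and mass $e^{-\Lambda_T}$ at $T$, and similarly for $\tau'$. So, on $\mathcal F_T\otimes\mathcal B([0,T])$, the law of $(\omega,\tau')$ under $\p'$ is at most $e^{2k}\ell_+/\ell_-$ times the law of $(\omega,\tau)$ under $\p$. Since $D$ is bounded, \eqref{eq:flat} gives
\[
J^A(\xi_n,\nu')=U_0\,\E'\big[e^{-\eta D_{\tau'}}\big]+o(1).
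\]
As $U_0<0$, we reach a contradiction once we find disguises satisfying \eqref{eq:dom} and
\begin{equation}\label{eq:gain}
\limsup_{n\to\infty}\E'\big[e^{-\eta D_{\tau'}}\big]<1.
\end{equation}

We use three moves, and only at good times. Whenever no move is prescribed, we take $(\pi',a',O,\gamma)=(\pi,a,\Id,0)$, so that $Z$ and $D$ stay constant.
\begin{itemize}
\item \emph{Shirk along $u$}, where $\pi^*\cdot u<0$. Take $(\pi',a',O)=(\pi,a^\circ,\Id)$ and $\gamma=\frac{a^\circ-a}{\pi\cdot u}u$. Then $dZ=\gamma\,dt$, and $\gamma$ is a positive multiple of $u$.
\item \emph{Switch.} Take $\pi'=|\pi|\pi^\circ$, $a'=a$ and $\gamma=\frac{(\pi'-\pi)\cdot b}{|\pi|^2}\pi$. Let $O$ be the reflection that exchanges $\pi$ and $\pi'$.
\item \emph{Tilt along $u$}, where $\pi^*\cdot u=0$. Take $(\pi',a',O)=(\pi,a,\Id)$ and $\gamma=u-\frac{u\cdot\pi}{|\pi|^2}\pi$. Then $dZ=\gamma\,dt$ and $dD=0$.
\end{itemize}
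For $\mathcal N$ small, these moves are admissible, the first under (C1) and the second under (C2). Each of the first two saves at least some $c_0>0$ per unit of time.

\medskip
\textit{Step 3. Cases (i) and (ii).} In case (i), shirk along $-\pi^*$ or switch. In case (ii), shirk along $u$. Do so on $[0,T/2]$, and stop if $|\int\gamma\cdot dW|$ reaches $k$.

Condition \eqref{eq:dom} holds. Under Hypothesis A it suffices to take $k\ge\ell_+\Lambda_T^0$, and in the other cases $\ell(R)\le\ell(R')$. By Doob's inequality and Step 1, for $k$ large and then $n$ large, we have $D_{T/2}\ge c_0T/4$ with $\p$-probability at least $1/2$. The density $d\p'/d\p$ is bounded below uniformly in $n$, and $D$ is nondecreasing. Together with \eqref{eq:surv} for $\nu'$, this gives \eqref{eq:gain}.

\medskip
\textit{Step 4. Case (iii).} Let $\mathcal K$ be a closed convex cone whose interior contains a vector $u$ with $\pi^*\cdot u=0$. Choose $\beta>0$ such that the ball of center $u$ and radius $2\beta$ lies in $\mathcal K$. Shrink $\mathcal N$ so that the tilt satisfies $|\gamma-u|\le\beta$.

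Tilt along $u$ on $[T/4,T/2]$, then switch on $[T/2,T/2+\Delta]$, where $\Delta\le T/4$. Stop if $|\int\gamma\cdot dW|$ or $|Z|$ reaches $k$, or if $Z\in\partial\mathcal K$ at a time $t\ge T/2$. Then $Z$ stays in $\mathcal K$.

Without stopping, $Z_{T/2}$ is at distance at least $\beta T/8$ from $\partial\mathcal K$ with probability tending to one, by Step 1. Both $Z$ and $\int\gamma\cdot dW$ have bounded coefficients. By Doob's inequality, we can choose $k$ large and $\Delta$ small so that, conditionally on $\mathcal F_{T/4}$, the following has probability at least $3/4$: neither process reaches norm $k$, and $Z$ moves by less than $\beta T/8$ during the switch. For large $n$ we thus have $D_{3T/4}\ge c_0\Delta/2$ with probability at least $1/2$, and \eqref{eq:gain} follows as in Step 3.

In case (iii), take $\mathcal K=\{z:v\cdot z\ge0\}$ and $u=v-(v\cdot\pi^*)\pi^*$. Then $\ell(R)\le\ell(R')$, so \eqref{eq:dom} holds.

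\medskip
\textit{Step 5. Case (iv).} Take
\[
\mathcal K=\{z:\ z_1+z_2\ge0,\ z_i\ge0\text{ for }i\ge2\}.
\]
Let $u_2=1$, let $u_i$ be small and positive for $i>2$, and determine $u_1$ from $\pi^*\cdot u=0$. Since $\pi_2^*/\pi_1^*<1$, the vector $u$ is interior to $\mathcal K$.

Use the disguise of Step 4 only on the event $G=\{R^1_{T/4}-R^2_{T/4}\ge N\}$, where $N>0$. Interrupt it at the first time $\vartheta\ge T/4$ at which $R^1=R^2$. On $G$, between $T/4$ and $\vartheta$, we have
\begin{equation}\label{eq:order}
R'^2\le\min(R^1,R^2),\qquad R'^i\le R^i\quad(i>2).
\end{equation}
Suppose that $\vartheta<T$, and put $z=Z_\vartheta$. If $z_1\ge0$, make no further move, so that $R'\le R$ from then on.

If $z_1<0$, let $\Pi$ exchange the first two coordinates. Use the disguise $(\Pi\pi,a,\Pi,\Pi b-b)$, at good and other times alike, until $R^1-R^2$ reaches $-z_1$. During this period $dR'=\Pi\,dR$, so
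\[
R'^1=R^2-z_1,\qquad R'^2=R^1-z_2.
\]
Since $R^1-R^2\le-z_1\le z_2$, \eqref{eq:order} still holds. If the period ends before $T$, then $Z^1=0$ and $Z^2=z_1+z_2\ge0$, so $R'\le R$ afterwards. In all cases $\ell(R)\le\ell(R')$ at all times. The exchange adds at most $(b_2-b_1)(k+(b_2-b_1)T)$ to $\int\gamma\cdot dW$. Hence \eqref{eq:dom} holds with a larger constant, which does not depend on $N$.

The probability of $G$ is positive and independent of $n$, so the estimates of Step 4 hold conditionally on $G$ for large $n$. The process $D$ vanishes outside $G$, and it can be negative only on $G\cap\{\vartheta<T\}$. There are therefore constants $c_1,c_2>0$, independent of $N$, such that
\[
\limsup_{n\to\infty}\E'\big[e^{-\eta D_{\tau'}}\big]\le1-\p(G)\big(c_1-c_2\,\p(\vartheta<T\mid G)\big).
\]
The conditional probability depends only on the law of $R$ and tends to zero as $N\to\infty$. A large $N$ gives \eqref{eq:gain}.
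\end{proof}

\begin{remark}[No optimal contract]
Under (C1) or (C2), no contract with an acceptable best response attains $V^{FB}$. Indeed, \eqref{eq:surv} and \eqref{eq:loss} would force the action $(\pi^*,a^*)$ and the payment $y_0+c(\pi^*,a^*)\tau$. The cheaper constant action gives an equivalent law of $(\tau,X_{\cdot\wedge\tau})$ and the same law of $\tau$, so the manager would prefer it. In this situation the value $V^{FB}$ in Theorem \ref{thm:free} is approached but never attained.
\end{remark}

\section{Applications}\label{sec:app}

We return to the original coordinates and combine the two theorems.

\paragraph{First-to-default risk.}
Suppose that each asset contributes its own default rate, which falls when its price rises.

\begin{corollary}\label{cor:first}
Assume (C1), and assume that $c$ depends on $\pi$ only through $\vol(\pi)$. Let $\ell(r)=\sum_i\ell_i(r_i)$, where each $\ell_i$ is nonincreasing and not constant. Moral hazard is free if Hypothesis B holds and $\pi_i^*\ge0$ for all $i$. It is costly in every other case.
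\end{corollary}

\begin{proof}
Another portfolio with the volatility of $\pi^*$ has the same cost, and hence a lower mean return. So (MV) reduces to $\mathcal L\ne\emptyset$. If $0<\rho-\inf\ell<\min_i(\sup\ell_i-\inf\ell_i)$, then every coordinate is bounded below on $E_\rho$. Thus $\rho\in\mathcal L$ when $\pi^*\ge0$, and Theorem \ref{thm:free} applies. Under Hypothesis A, use Theorem \ref{thm:costly}(i). If $\pi_i^*<0$, use Theorem \ref{thm:costly}(ii) with the $i$th coordinate vector.
\end{proof}

\begin{remark}[Discontinuity]
In the free case of Corollary \ref{cor:first}, replace $\ell$ by $1+s\ell$. Moral hazard is free for every $s>0$ and costly for $s=0$, while $V^{FB}$ is continuous in $s$. So both $V^-$ and $V^+$ jump at $s=0$. A bounded default that is independent of the market, the specification used in the simulations of \cite{GM}, need not approximate one that depends on it slightly.
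\end{remark}

\paragraph{Default driven by an index.}
In the remaining examples there is no effort, as in \cite{GM}, and only the composition of the portfolio is hidden.

\begin{corollary}
Assume $a_-=a_+$ and (C2). Let $\ell(r)=g(v\cdot r)$, where $v\ne0$ and $g$ is nonincreasing and not constant. Moral hazard is free if Hypothesis B holds and $\pi^*$ is a multiple of $v$. It is costly in every other case.
\end{corollary}

\begin{proof}
For $\inf g<\rho<\sup g$, the set $E_\rho$ is a half-space $\{v\cdot r>N\}$. So $h_\rho(\pi)$ is finite only for nonnegative multiples of $v$. If $\pi^*$ is a positive multiple of $v$, it has no rival and Theorem \ref{thm:free} applies.

If $\pi^*$ is a negative multiple, build $\psi$ from $-X$, $-C$, $-\pi^*$ and $-a_+$, with $t_0=0$. By Remark \ref{rem:pref}, Proposition \ref{prop:rigid} still forces obedience, and the proof of Theorem \ref{thm:free} goes through. The other cases are Theorem \ref{thm:costly}(i) and (iii).
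\end{proof}

\paragraph{Default driven by the worst asset.}
Let $\ell(r)=g(\min_ir_i)$ with $g$ strictly decreasing, and let $\pi^*\ge0$. The proper safe sets are the orthants $\{\min_ir_i>N\}$, for all $N\in\R$. On such a set $h_\rho(\pi)=N\sum_i\pi_i$ if $\pi\ge0$, and $h_\rho(\pi)=-\infty$ otherwise. The rivals are therefore the other long-only portfolios in $C$ with the same total investment and the same volatility. Assumption (MV) then asks that $\pi^*$ be the unique long-only portfolio of highest mean for its budget and risk, which is Markowitz's criterion.

\begin{corollary}
In this setting, assume $a_-=a_+$ and (C2), and let $\sigma$ be a positive multiple of the identity.
\begin{enumerate}
\item[(a)] Let $c=\frac\varepsilon2|\pi-\alpha|^2$ with $\alpha_1=\dots=\alpha_m$. Moral hazard is free under Hypothesis B and costly under Hypothesis A.
\item[(b)] Let $m=2$, let $C$ be symmetric in the two coordinates, and let $c$ be any cost. Moral hazard is free if Hypothesis B holds and either $\pi_1^*=\pi_2^*$ or $(\pi_1^*-\pi_2^*)(b_1-b_2)>0$. It is costly in every other case.
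\end{enumerate}
\end{corollary}

\begin{proof}
Under Hypothesis A, apply Theorem \ref{thm:costly}(i). Now assume Hypothesis B. In (a), a rival has the same norm and the same sum as $\pi^*$. It thus has the same cost and a lower mean, so (MV) holds. In (b), the only possible rival is $(\pi_2^*,\pi_1^*)$, and the stated condition on $\pi^*$ is exactly (MV). If it fails, we may label the assets so that $\pi_1^*>\pi_2^*$ and $b_1\le b_2$. Theorem \ref{thm:costly}(iv) then applies.
\end{proof}

For an instance of (a), take any $m\ge2$, $C=[0,1]^m$, $\alpha_i=1/m$ and $\varepsilon>0$. Let $b$ be small, with entries not all equal. Then $\pi^*=\alpha+b/\varepsilon$ is interior to $C$, and a small rotation of $\pi^*$ toward $\alpha$ gives (C2). Part (b) shows that the mean-variance condition cannot be dropped from Theorem \ref{thm:free}: in that family it is necessary and sufficient.

\small
\begin{thebibliography}{99}
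\bibitem{BCS} M. Broadie, J. Cvitani\'c and H. M. Soner. Optimal replication of contingent claims under portfolio constraints. \emph{Review of Financial Studies} 11 (1998), 59--79.
\bibitem{CCZ} A. Cadenillas, J. Cvitani\'c and F. Zapatero. Optimal risk-sharing with effort and project choice. \emph{Journal of Economic Theory} 133 (2007), 403--440.
\bibitem{CH} A. Chiusolo and E. Hubert. A new approach to principal--agent problems with volatility control. arXiv:2407.09471.
\bibitem{CHPT} A. Chiusolo, E. Hubert, D. Possama\"i and N. Touzi. Forcing and duality-corrected contracts for volatility control. arXiv:2607.27039.
\bibitem{CPT17} J. Cvitani\'c, D. Possama\"i and N. Touzi. Moral hazard in dynamic risk management. \emph{Management Science} 63 (2017), 3328--3346.
\bibitem{CPT18} J. Cvitani\'c, D. Possama\"i and N. Touzi. Dynamic programming approach to principal--agent problems. \emph{Finance and Stochastics} 22 (2018), 1--37.
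\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e. Compactification methods in the control of degenerate diffusions: existence of an optimal control. \emph{Stochastics} 20 (1987), 169--219.
\bibitem{GM} A. Gennaro and T. Mastrolia. Delegated portfolio management with random default. arXiv:2410.13103.
\bibitem{GM2} A. Gennaro and T. Mastrolia. 2BSDE with uncertain horizon and application to stochastic control in erratic environments. arXiv:2506.15037.
\bibitem{HIO} F. Hoffmann, R. Inderst and M. Opp. Only time will tell: a theory of deferred compensation. \emph{Review of Economic Studies} 88 (2021), 1253--1278.
\bibitem{HM} B. Holmstr\"om and P. Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica} 55 (1987), 303--328.
\bibitem{HJ} H. Hopenhayn and A. Jarque. Moral hazard and persistence. Federal Reserve Bank of Richmond Working Paper 07-7, 2007.
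\bibitem{JMPR} M. Jeanblanc, T. Mastrolia, D. Possama\"i and A. R\'eveillac. Utility maximization with random horizon: a BSDE approach. \emph{International Journal of Theoretical and Applied Finance} 18 (2015), no.~7.
\bibitem{MRW} S. Malamud, H. Rui and A. Whinston. Optimal incentives and securitization of defaultable assets. \emph{Journal of Financial Economics} 107 (2013), 111--135.
\bibitem{Mi} J. A. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. \emph{Review of Economic Studies} 66 (1999), 3--21.
\bibitem{OY} H. Ou-Yang. Optimal contracts in a continuous-time delegated portfolio management problem. \emph{Review of Financial Studies} 16 (2003), 173--208.
\bibitem{Ro} H. Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics} 41 (1970), 1397--1409.
\end{thebibliography}
\end{document}
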